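# Tight Bounds on the Gain from Price Cycles in Congested Sponsored Markets with Strategy Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical models of sponsored content markets let the users evolve by imitation, but evaluate each price at the equilibrium that the users would eventually reach. A provider need not wait for that equilibrium. We determine how much more than its Stackelberg profit one provider can earn in the long run by varying its sponsorship against replicator users, when all other prices stay fixed. Suppose that congestion dominates the network effects, so that costs are nondecreasing. In every acyclic single-sink delivery network, the gain is then at most a factor equal to the cycle rank, whatever the cost functions. This factor is the exact worst case for every acyclic two-terminal network in which the provider's service is a direct link. In particular, it is $M$ for $M$ providers and an outside option. For general congestion markets of dimension $d$ and circuit imbalance $\kappa$, we prove a bound of order $d\log(1+\kappa)$, and this order cannot be improved. For parallel services, a curvature condition rules out any gain. Finally, we show that no multiplicative bound survives if a rival has a net network effect or if the users imitate delayed reputations.

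**Index Terms**—Sponsored content market, Stackelberg equilibrium, replicator dynamics, dynamic pricing, network effects, social delays.

## I. Introduction

In a sponsored market, a Content and Service Provider (CSP) pays part of the fee that the Mobile Network Operator (MNO) charges its subscribers. The users react gradually, by comparing their experience with that of other users. Wang, Xiong, Niyato, Wang and Han [1] describe this market as a hierarchical game. The providers set prices and sponsorship levels, and the users follow the replicator dynamics under congestion and global network effects. The Stackelberg Equilibrium (SE) is obtained by replacing the users' evolution with its equilibrium.

This replacement is common in network economics, and it presumes that a provider has nothing to gain from keeping the users in motion. However, a sponsorship can be withdrawn at any time. A brief withdrawal sends a crowd to the rivals and overloads the cheap ones. Imitation then steers users away from those rivals, and the provider faces weaker competition when it resumes sponsoring. The question is whether this can be repeated profitably forever, and how large the gain can be.

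We compare the long-run profit $V$ of the best price schedule of one provider with the profit $R$ of its best unrestricted constant price. The other prices and the bandwidths are fixed. Our main contributions are the following.

1) For nondecreasing costs on an acyclic single-sink network of cycle rank $d$, we prove $R\le V\le dR$. For general congestion markets, the factor is at most $2d\ln(1+\kappa^2)$, where $\kappa$ measures the imbalance of resource usage (Theorem 1).

2) We show that these bounds are tight. Against rivals with sharp capacity limits, a stand-alone provider can collect nearly the whole area under its demand curve (Theorem 3). Hence the worst-case ratio is exactly $d$ on every acyclic two-terminal network where the provider is a direct link (Theorem 4). The order $d\log\kappa$ is also attained (Theorem 5).

3) We identify a class of markets where the static analysis is exact. For parallel services with a curvature condition, $V=R$ (Theorem 2). This covers the logarithmic payoffs of [1] when the congestion coefficient is large enough.

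4) We show that both nondecreasing costs and current information are needed. A rival with a net network effect can give $V>0=R$ on an open set of initial states (Theorem 6). Under a population-conserving version of the social delays of [1], a provider that can undercut all rivals earns nearly its price cap when the delay is long relative to the users' reaction time (Theorem 7).

Section II reviews related work and Section III presents the model. Section IV proves the upper bounds. Section V constructs profitable price cycles and studies network effects and social delays. Section VI gives numerical examples, and Section VII concludes.

## II. Related Work

Sponsored data has mostly been analyzed through multi-stage games, as in [2], [3]. Network effects and congestion are combined in [4], and evolving users are added in [1]. Differential games with replicator followers are used for spectrum and service pricing in [5]. These studies compute the equilibria of particular models. Static and dynamic prices have been compared for queues [6] and road bottlenecks [7], where the gain comes from random states or time-of-day preferences. Neither is present here. For fixed prices, no-regret users approach the Wardrop equilibrium [8].

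The closest work concerns strategic play against learners, surveyed in [9]. Braverman et al. [10] show that a seller can extract almost all the welfare of a mean-based learning buyer, by giving an item away early and overcharging later. Deng, Schneider and Sivan [11] show that the Stackelberg value of a bimatrix game cannot be beaten if the learner has two actions, but can be beaten with three. They reduce optimal play to a control problem and leave its solution open. Optimal play against a replicator learner is known for zero-sum games [12], and a profitable cycle against a gradient learner appears in [13]. The possibility of exploiting learners is therefore known, and our case $d=1$ parallels the two-action result of [11]. To our knowledge, the size of the gain in congestion markets had not been determined.

We borrow several tools. The regret inequality for the replicator dynamics is classical [14]. Circuit decompositions are due to Rockafellar [15], our proximity lemma follows the method of Hochbaum and Shanthikumar [16], and circuit imbalance is surveyed in [17]. The geometric demand curves in Section V-B are the usual extremal examples for price discrimination; see [18].

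## III. Market Model: A Hierarchical Game with Re-pricing

### A. System Model

We first recall the market of [1], with general payoff functions, and call it the *basic market*. A unit mass of users chooses among $M$ CSPs and an outside option $0$. If CSP $j$ has share $x_j$, its subscribers receive
$$\pi_j=u_j(x_j)-(1-\theta_j)p_u,$$
and $\pi_0=0$. Here $u_j$ combines congestion and network effects, $p_u$ is the MNO's fee, and $\theta_j$ is the sponsorship level. Before its constant bandwidth payment, CSP $j$ earns $x_j(h_j(x_j)-\theta_jp_u)$. The total user worth $xh_j(x)$ is concave and vanishes at $0$, so $h_j$ is nonincreasing.

We single out one CSP $\star$, the *leader*, and call its margin $p=h_\star(x_\star)-\theta_\star p_u$ its *price*. Choosing $p(t)$ is the same as choosing $\theta_\star(t)$. Define the costs
$$\ell_\star=p_u-u_\star-h_\star,\qquad \ell_j=(1-\theta_j)p_u-u_j\quad(j\ne\star,0),\qquad \ell_0=0 .$$
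Then $\pi_\star=-\ell_\star(x_\star)-p$, and $\pi_j=-\ell_j(x_j)$ for the other options. The condition $u_j'\le0$ in [1, Theorem 2] makes all these costs nondecreasing.

To allow shared infrastructure and several kinds of users, we work in a more general model.

**Definition 1 (Market).** There are finitely many user classes $k$, each with a mass $m_k$ and its own finite set of options. The state $x\in\mathcal X$ lists the masses on all options. Option $j$ uses $U_{ej}\ge0$ units of resource $e$, so the loads are $z=Ux$. Each of the finitely many resources has a Lipschitz cost $\ell_e$. The leader charges $p$ per unit of one resource $\star$, whose load is $s=z_\star$. The payoffs are
$$\pi_j=-\sum_eU_{ej}\ell_e(z_e)-pU_{\star j}.$$
Some option uses $\star$, and every class has an option that does not. A *congestion market* is one in which all $\ell_e$ are nondecreasing.

We write the set of load vectors as $\mathcal Z=U\mathcal X=\{z\ge0:Az=b\}$. Such a representation always exists after giving each option a private resource of zero cost.

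**Definition 2 (Dimension and Imbalance).** Let $d=\dim\ker A$. A *circuit* is a nonzero vector in $\ker A$ whose support is minimal. The *imbalance* $\kappa\ge1$ is the largest ratio between the absolute values of two nonzero entries of a circuit.

In a *network market*, the resources are the arcs of a connected acyclic digraph. Each class has a source node, and its options are the paths from that node to a common sink. Here $A$ is the incidence matrix, and the circuits are multiples of signed cycles. Hence $\kappa=1$, and $d$ is the *cycle rank*, that is, the number of arcs minus the number of nodes plus one.

The basic market consists of $M+1$ parallel arcs, so $d=M$. The MNO can also be the leader, if the subsidies are fixed in money terms. It then owns an access arc in series with the $M$ CSP arcs, and again $d=M$.

### B. Static and Dynamic Profits

The users start from an interior state and follow the replicator dynamics
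$$\dot x_j=x_j(\pi_j-\bar\pi_k), \tag{1}$$
where $\bar\pi_k$ is the average payoff in the class of option $j$. A state is a Nash Equilibrium (NE) if each class uses only its best options.

**Definition 3 (Profits).** The *Stackelberg profit* $R$ is the supremum of $ps$ over all constant prices $p\in\mathbb R$ and all NE at that price. The *dynamic profit* from a given initial state is
$$V=\sup_{p(\cdot)}\ \liminf_{T\to\infty}\frac1T\int_0^Tp(t)s(t)\,dt,$$
where $p(\cdot)$ ranges over bounded measurable schedules.

Definition 3 does not impose the range $\theta_\star\in[0,1]$ or the budget of [1]. These constraints can only lower the dynamic profit, but $R$ may exceed the constrained static profit if they exclude the best constant price. Corollary 1 and Remark 3 return to them.

## IV. Analysis of the Leader's Profit

### A. A Bound for All Congestion Markets

**Lemma 1.** *Under (1), with any bounded measurable payoffs, there is a constant $H$ depending only on $x(0)$ such that*
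$$\int_0^T(y-x)^\top\pi\,dt\le H\qquad\text{for all }y\in\mathcal X,\ T\ge0 .$$
*Consequently, for every $w\in\mathcal Z$ with $w_\star=0$ and every schedule,*
$$\int_0^Tps\,dt\le H+\int_0^T(w-z)^\top\ell(z)\,dt . \tag{2}$$

*Proof.* The derivative of $\sum_jy_j\ln x_j$ is $(y-x)^\top\pi$. Since $x_j\le m_k$, we may take $H=\sum_km_k\max_j\ln(m_k/x_j(0))$, with the maximum over the options of class $k$. If $w=Uy$ and $w_\star=0$, then $(y-x)^\top\pi=ps-(w-z)^\top\ell(z)$. ∎

Now consider a congestion market. Let $\bar s=\max_{z\in\mathcal Z}z_\star$, and define
$$\Phi(z)=\sum_e\int_0^{z_e}\ell_e(\zeta)\,d\zeta,\qquad \phi(s)=\min\{\Phi(z):z\in\mathcal Z,\ z_\star=s\}.$$
We call a minimizer *optimal at level $s$*. The function $\phi$ is convex and lower semicontinuous on $[0,\bar s]$, hence continuous.

The payoff vector is the negative gradient in $x$ of the convex function $\Phi(Ux)+ps$. The NE are therefore the minimizers of this function, and
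$$R=\sup\{ps:\ s\text{ minimizes }\sigma\mapsto\phi(\sigma)+p\sigma\}. \tag{3}$$
Thus $-\phi'$ is the leader's inverse demand. The area under its demand curve is $S=\phi(0)-\min\phi$.

**Lemma 2.** *Let $\phi$ be any continuous convex function on $[0,\bar s]$, and let $R$ be given by (3). Then $\phi(s)-\phi(s')\le R\ln(s'/s)$ for $0<s<s'\le\bar s$.*

*Proof.* At a point $\sigma$ of differentiability, take $p=-\phi'(\sigma)$ in (3). This gives $-\phi'(\sigma)\le R/\sigma$, and we integrate. ∎

We use the following fact from [15]. Every $v\in\ker A$ is a sum of at most $d$ circuits, in each of which every nonzero entry has the sign of the corresponding entry of $v$. We call this a *conformal decomposition*.

**Lemma 3.** *Let $w$ be optimal at level $0$. For every $s\in[0,\bar s]$, there is a $y$ that is optimal at level $s$ and satisfies $\|y-w\|_\infty\le\kappa s$.*

*Proof.* Let $\tilde y$ be optimal at level $s$, and decompose $\tilde y-w$ conformally. Let $g$ be the sum of the circuits with positive $\star$-entry, and let $g'$ be the sum of the others. Both $w+g$ and $w+g'$ lie coordinatewise between $w$ and $\tilde y$, so both are in $\mathcal Z$. Since $g_eg'_e\ge0$ and $\Phi$ is a sum of convex functions of one variable,
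$$\Phi(w+g)+\Phi(w+g')\le\Phi(w)+\Phi(\tilde y).$$
The point $w+g'$ has level $0$, so $\Phi(w+g')\ge\Phi(w)$. Hence $y=w+g$ is optimal at level $s$. The $\star$-entries of the circuits in $g$ sum to $s$, which gives $\|g\|_\infty\le\kappa s$. ∎

**Theorem 1.** *Let $\psi(\kappa)=\min\{\kappa^2,\,2\ln(1+\kappa^2)\}$. In a congestion market, every schedule and every horizon satisfy*
$$\int_0^Tps\,dt\le H+T\min\{S,\ d\,\psi(\kappa)R\}.$$
*Moreover, $V\ge R$. In particular, $R\le V\le dR$ in a network market with nondecreasing costs and cycle rank $d$.*

*Proof.* Let $w$ be optimal at level $0$. By (2), it suffices to bound $(w-z)^\top\ell(z)$ for every $z\in\mathcal Z$. Convexity gives the bound $\Phi(w)-\Phi(z)\le S$.

For the second bound, decompose $z-w$ conformally into at most $d$ circuits. We show that each of these circuits $g$ satisfies
$$-g^\top\ell(z)\le\psi(\kappa)R. \tag{4}$$
The point $w+g$ lies coordinatewise between $w$ and $z$. If $g_\star=0$, then $w+g$ is a feasible point of level $0$. Monotonicity and convexity give
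$$g^\top\ell(z)\ge g^\top\ell(w+g)\ge\Phi(w+g)-\Phi(w)\ge0,$$
and (4) follows because $R\ge0$.

Otherwise $g_\star=\delta>0$, and $|g_e|\ge\delta/\kappa$ on the support of $g$. Fix $a\in(0,1)$, and put $\sigma=a\delta/\kappa^2$. Lemma 3 gives a point $y$, optimal at level $\sigma$, with
$$|y_e-w_e|\le a\delta/\kappa\le a|g_e|\qquad\text{whenever }g_e\ne0 .$$
Let $y'=y+(1-a)g$. Then
$$y_e\le y'_e\le w_e+g_e\le z_e\ \ \text{if }g_e>0,\qquad y_e\ge y'_e\ge w_e+g_e\ge z_e\ \ \text{if }g_e<0 .$$
Hence $y'\in\mathcal Z$, and
$$\Phi(y')-\Phi(y)\le(1-a)g^\top\ell(y')\le(1-a)g^\top\ell(z).$$
We also have $\Phi(y)=\phi(\sigma)$ and $\Phi(y')\ge\phi(\sigma+(1-a)\delta)$. By Lemma 2,
$$-g^\top\ell(z)\le\frac{R}{1-a}\ln\Big(1+\frac{(1-a)\kappa^2}{a}\Big).$$
The limit $a\to1$ gives $\kappa^2R$, and $a=1/2$ gives $2R\ln(1+\kappa^2)$. This proves (4).

It remains to show $V\ge R$, which is clear if $R=0$. Let $(p,s)$ be a pair in (3) with $p>0$, and hold a constant price $p'\in(0,p)$. Put $\Psi(z)=\Phi(z)+p'z_\star$. Lemma 1, applied to an NE at price $p'$, and convexity give $\int_0^T(\Psi(z)-\min\Psi)\,dt\le H$. By Jensen's inequality, every limit point of the time average of $z$ minimizes $\Psi$. Since $p'<p$, every such minimizer has level at least $s$. Thus $V\ge p's$, and we let $p'\to p$. ∎

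**Remark 1.** The upper bound uses the dynamics only through Lemma 1. It holds for any user behavior, with $H$ replaced by the population's regret. In particular, $V\le d\psi(\kappa)R$ for every population whose regret is $o(T)$.

### B. Markets Where the Stackelberg Profit Is Exact

**Definition 4 (Regular Cost).** A nondecreasing cost $\ell$ is *regular* if $x\ell(x)$ is convex and $(1-x)\ell(x)$ is concave on $[0,1]$.

**Theorem 2.** *Consider a basic congestion market in which $x\ell_\star(x)$ is convex and all other costs are regular. Then $\int_0^Tps\,dt\le H+TR$ for every schedule, and $V=R$.*

*Proof.* Let $F(w,x)=(w-x)^\top\ell(x)$, where $w,x\in\mathcal X$ and $w_\star=0$. This function is linear in $w$. It is concave in $x$, because
$$(w_j-x_j)\ell_j(x_j)=w_j(1-x_j)\ell_j(x_j)-(1-w_j)x_j\ell_j(x_j).$$
Therefore $\rho(s)=\max_{x:\,x_\star=s}\min_wF(w,x)$ is concave. By the minimax theorem, some $w$ satisfies $F(w,x)\le\max\rho$ for all $x$. Inequality (2) gives
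$$\int_0^Tps\,dt\le H+T\max\rho. \tag{5}$$

Let $y$ be an equilibrium split of the mass $1-s$ among the options other than $\star$, and put $\mu(s)=\min_{j\ne\star}\ell_j(y_j)$. Given $x$ with $x_\star=s$, put $\nu=\min_{j\ne\star}\ell_j(x_j)$. If $s<1$, some $j\ne\star$ has $y_j>0$ and $y_j\ge x_j$, so $\nu\le\ell_j(y_j)=\mu(s)$. If $s=1$, then $\nu=\mu(s)$. Hence
$$\min_wF(w,x)=\nu-\sum_jx_j\ell_j(x_j)\le s(\nu-\ell_\star(s))\le s(\mu(s)-\ell_\star(s)),$$
with equality at $x=(s,y)$. This state is an NE at the price $\mu(s)-\ell_\star(s)$. Thus $\rho(s)=s(\mu(s)-\ell_\star(s))\le R$. Theorem 1 supplies $V\ge R$. ∎

**Corollary 1.** *In the game of [1], suppose that every $-u_j$ is regular and strictly increasing. Consider a possibly local SE, and a CSP with $0<\theta_j<1$, $0<x_j<1$ and a slack budget. With bandwidths and other prices fixed, no sponsorship schedule gives this CSP a long-run profit above its SE profit.*

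*Proof.* Make this CSP the leader. The function $x\ell_\star(x)$ is convex because $xh_\star(x)$ is concave. Strict monotonicity makes the users' NE unique at each sponsorship level. Each share $s$ near the SE share is obtained at the price $\rho(s)/s$. This price is continuous in $s$, so the corresponding sponsorship is feasible. The SE share is therefore a local maximizer of the concave function $\rho$, and (5) applies. ∎

**Remark 2.** Nondecreasing affine costs are regular. So is the queueing delay $1/(C-x)$ when $C>1$, that is, when the rival could serve everyone. For $N$ users and $n=Nx$, the logarithmic payoffs of [1], extended continuously to $n=0$, give
$$\ell=\gamma_1\ln(o+n)-\gamma_2\ln(1+n)+\text{const},\qquad o\ge1 .$$
Suppose that $\gamma_1>o^2\gamma_2$. Since $o+n\le o(1+n)$, the cost $\ell$ is strictly increasing and concave. It is then regular, because
$$\frac{d^2(n\ell)}{dn^2}=\gamma_1\frac{2o+n}{(o+n)^2}-\gamma_2\frac{2+n}{(1+n)^2}>0 .$$

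## V. Price Cycles That Beat the Stackelberg Profit

### A. Protocol Design for Capacity-Limited Rivals

In Sections V-A to V-C there is one class, of mass $1$, and the leader is *stand-alone*. This means that one option uses one unit of $\star$ and nothing else, no other option uses $\star$, and $\ell_\star=0$.

Let $r_j=x_j/(1-s)$ describe the users outside the leader's service, and let $c$ be their average cost. By (1), $r$ follows the replicator dynamics on the other options, and
$$\dot s=s(1-s)(c-p). \tag{6}$$

**Lemma 4.** *Let $s(\cdot)$ be a Lipschitz path that starts at the leader's initial share and stays in a compact subset of $(0,1)$. Then some bounded schedule produces this path, and*
$$\int_0^Tps\,dt=\int_0^Tsc\,dt+\ln\frac{1-s(T)}{1-s(0)} .$$

*Proof.* Solve the equation for $r$ with the given $s(\cdot)$, and set $p=c-\dot s/(s(1-s))$. Then (6) holds, and $ps=sc-\dot s/(1-s)$. ∎

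Thus the cost of winning users back cancels the extra revenue collected while they leave. The following protocol exploits this cancellation.

> **Algorithm 1: Periodic withdrawal of sponsorship**
>
> **Require:** $\epsilon\in(0,1/3)$ and a period $\delta>0$.
> 1. Using the prices of Lemma 4, move the share linearly to $1-\epsilon$.
> 2. Hold $s=1-\epsilon$ for time $(1-2\epsilon)\delta$.
> 3. Lower $s$ linearly to $\epsilon$ in time $\epsilon\delta/2$, and hold it there for time $\epsilon\delta$.
> 4. Raise $s$ linearly to $1-\epsilon$ in time $\epsilon\delta/2$, and return to step 2.

In the rest of this subsection, vectors omit the leader's coordinate. Suppose that the other resources have costs
$$\ell_e(z_e)=v_e+\Lambda(z_e-C_e)_+,\qquad v_e\ge0,\ C_e\ge0, \tag{7}$$
so that $C_e$ is a capacity and $\Lambda$ measures its sharpness. Let
$$\phi_\infty(s)=\min\Big\{v^\top Ux:\ x\ge0,\ \sum_jx_j=1-s,\ Ux\le C\Big\}.$$
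Put $S_\infty=\phi_\infty(0)$, and define $R_\infty$ from $\phi_\infty$ by (3).

**Theorem 3.** *Suppose that the leader is stand-alone, the other costs are given by (7), and the other options can serve all users within the capacities. As $\Lambda\to\infty$, we have $V\to S_\infty$ uniformly over interior initial states, and $\limsup R\le R_\infty$.*

*Proof.* Write $\phi_\Lambda$ for the function $\phi$ of this market. Since $0\le\phi_\Lambda\le\phi_\infty$, Theorem 1 gives $V\le S_\infty$.

For the lower bound, we first show that overloads are small on average. Put $q=Ur$, so that $z=(1-s)q$ and $c=q^\top\ell(z)\ge v^\top q\ge0$. Let $w\le C$ be a load vector that attains $\phi_\infty(0)$. Since $q_e-w_e\ge z_e-C_e$,
$$(q-w)^\top\ell(z)\ge-S_\infty+\Lambda\|(z-C)_+\|_2^2 .$$
By Lemma 1 applied to $r$, the time integral of the left side is bounded above. Hence, under any schedule,
$$\limsup_{T\to\infty}\frac1T\int_0^T\|(z-C)_+\|_2^2\,dt\le\frac{S_\infty}{\Lambda}. \tag{8}$$

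Fix $\eta\in(0,1/3)$. By compactness, there is a $\gamma>0$ such that every distribution $r$ with $\|(q-C)_+\|_2\le\gamma$ has $v^\top q\ge S_\infty-\eta$. Choose $\epsilon\le\eta$ so that $\epsilon\|q\|_2\le\gamma/2$ for all $r$, and let
$$G(t)=\|((1-\epsilon)q(t)-C)_+\|_2^2 .$$
Then $v^\top q<S_\infty-\eta$ implies $G>\gamma^2/4$.

Run Algorithm 1. For a fraction $\epsilon$ of each period, $G$ equals the integrand in (8). Moreover, $G$ is Lipschitz in time with a constant $K_\Lambda$ independent of $\delta$, because the leader's price does not enter the equation for $r$. The upper long-run average of $G$ is therefore at most
$$\frac{S_\infty}{\epsilon\Lambda}+K_\Lambda\delta .$$
Take $\Lambda$ large and then $\delta$ small, so that this is at most $\eta\gamma^2/4$. These choices do not depend on the initial state.

By Markov's inequality, $v^\top q<S_\infty-\eta$ for a long-run fraction of time at most $\eta$. Also, $s=1-\epsilon$ except for a fraction $2\epsilon$ of the time, and $sc\ge0$ always. Lemma 4 gives
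$$V\ge(1-3\eta)(1-\eta)(S_\infty-\eta).$$
This proves $V\to S_\infty$.

Finally, the minimizers defining $\phi_\Lambda(s)$ exceed the capacities by $O(\Lambda^{-1/2})$, so their limit points are feasible for $\phi_\infty(s)$. Hence $\phi_\Lambda$ increases pointwise to the continuous convex function $\phi_\infty$. The convergence is uniform by Dini's theorem. Let $(p,s)$ be a pair in (3) for $\phi_\Lambda$ with $s>0$, and let $a\in(0,1)$. Lemma 2 for $\phi_\infty$ gives
$$(1-a)ps\le\phi_\Lambda(as)-\phi_\Lambda(s)\le R_\infty\ln(1/a)+2\|\phi_\Lambda-\phi_\infty\|_\infty .$$
Take the supremum over $(p,s)$, let $\Lambda\to\infty$, and then let $a\to1$. ∎

### B. The Worst-Case Gain

**Theorem 4.** *Fix an acyclic network of cycle rank $d\ge1$ with one source and one sink, in which every arc lies on a source–sink path. Suppose that the leader's arc joins the source directly to the sink. For every interior initial state,*
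$$\sup\frac VR=d,$$
*where the supremum is over nondecreasing costs with $R>0$. Over basic congestion markets with $M$ CSPs, the supremum is $M$.*

*Proof.* The upper bounds are in Theorem 1. For the lower bounds, delete $\star$ and cover the remaining network by source–sink paths as follows. Start with any path $P_1$. If the union built so far misses an arc, take a source–sink path through that arc. Keep its segment from the first missing arc to the next node of the union. Complete this segment to a source–sink path inside the union; acyclicity ensures that the result is a path.

Each step raises the number of arcs minus the number of nodes by one. We therefore obtain exactly $d$ paths $P_1,\dots,P_d$. Each $P_i$ contains an arc $f_i$ that lies on no earlier path.

Fix $\epsilon\in(0,1)$, and let $\omega_i$ be proportional to $\epsilon^i$, with $\sum_i\omega_i=1$. In (7), take
$$C_e=\sum_{i:\,e\in P_i}\omega_i,\qquad v_{f_i}=1/\omega_i,\qquad v_e=0\ \text{on all other arcs}.$$
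The vector $C$ is a unit flow. If $z\le C$ is also a unit flow, then $C-z$ is a nonnegative circulation in an acyclic graph, so $z=C$. Hence $S_\infty=v^\top C\ge d$.

Next, let $(p,s)$ be a pair in (3) for $\phi_\infty$ with $p,s>0$, and let $z$ be a corresponding optimal flow. Decompose the flow $C-z$, which has value $s$, into paths. Each of these paths has cost at least $p$. Otherwise, moving some users from the leader to that path would lower $\phi_\infty(s)+ps$.

Let $i$ be the least index with $v_{f_1}+\dots+v_{f_i}\ge p$. Every path in the decomposition then contains some $f_j$ with $j\ge i$. Since $C_{f_j}\le\omega_j/(1-\epsilon)$,
$$s\le\sum_{j\ge i}C_{f_j}\le\frac{\omega_i}{(1-\epsilon)^2},\qquad p\le\frac1{\omega_i(1-\epsilon)} .$$
Thus $R_\infty\le(1-\epsilon)^{-3}$. For large $\Lambda$ we have $V>0$, and so $R>0$ by Theorem 1. Theorem 3 gives $\liminf_{\Lambda\to\infty}V/R\ge d(1-\epsilon)^3$. Now let $\epsilon\to0$.

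In the basic market, the paths are $M$ parallel arcs. Raise the capacity of the costliest arc $f_M$ to $1$. This leaves $\phi_\infty$ unchanged and makes the cost of that arc constant. Subtracting this constant from all $M+1$ costs changes neither the dynamics nor the profits, and it turns $f_M$ into the outside option. ∎

**Remark 3.** Multiplying all costs and prices by a positive factor rescales time and multiplies the profits by that factor. The examples therefore fit into any price interval with $0$ in its interior. For instance, with $h_\star=p_u/2$ they can be realized with $\theta_\star(t)\in[0,1]$. The price swings are, however, large compared with the average profit.

When options use shared resources at different rates, the logarithm in Theorem 1 is needed as well.

**Theorem 5.** *For all integers $n,K\ge1$, there is a congestion market with $d=2n$, $\kappa\le2^{K+1}$ and $R>0$ in which $V\ge dKR/8$ from every interior initial state.*

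*Proof.* We apply Theorem 3 to $n$ pairs of options, each of which spans $K$ price scales. The details are in the Appendix. ∎

### C. Impact of Network Effects

Suppose that a rival's cost $\ell$ fails to be nondecreasing, so that its network effect outweighs its congestion somewhere. After adding a constant to $\ell$, that is, at a suitable rival price, there are shares with
$$0<\xi_-<\xi_+<1,\qquad \ell(\xi_+)<0<\ell(\xi_-). \tag{9}$$

**Theorem 6.** *Consider a basic market with $\ell_\star=\ell_0=0$ and one rival, CSP 1, whose cost $\ell$ satisfies (9). Then $R=0$. From every interior initial state with $x_1/(x_0+x_1)>\xi_+$,*
$$V\ge(\xi_+-\xi_-)\,\frac{\ell(\xi_-)\,|\ell(\xi_+)|}{\ell(\xi_-)+|\ell(\xi_+)|}>0 .$$

*Proof.* An NE with $s>0$ requires $p\le0$, so $R=0$.

Write $r=x_1/(x_0+x_1)$. We prescribe the rival's share $\xi(t)$, solve $\dot r=-r(1-r)\ell(\xi)$, and set $s=1-\xi/r$. First move $\xi$ linearly from $x_1(0)$ to $\xi_+$. Then let it alternate periodically between $\xi_+$ and $\xi_-$, with short linear ramps. By (9), the holding times can be chosen so that $\ell(\xi)$ has mean zero over a period. Then $r$ is periodic after the first move.

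If the first move and the period are short enough, $r$ stays close to $r(0)>\max\{\xi_+,x_1(0)\}$. Hence $s$ stays in a compact subset of $(0,1)$, and Lemma 4 applies. Since $c=r\ell(\xi)$,
$$sc=(r-\xi)\ell(\xi)=\frac{d}{dt}\ln(1-r)-\xi\ell(\xi).$$
The long-run profit is therefore the mean of $-\xi\ell(\xi)$. As the fraction of time on the ramps tends to zero, the fraction at $\xi_+$ tends to $\ell(\xi_-)/(\ell(\xi_-)+|\ell(\xi_+)|)$. The mean then tends to the stated bound. ∎

Here the leader's service adds nothing to the outside option. Its profit is taken from the surplus that the rival's network effect creates.

### D. Impact of Social Delays

In [1], users know their own current payoff but learn about other services through delayed reputations. The delay equation written there does not in general conserve the total population. We use the conserving form of the same protocol, with a uniform delay $\tau>0$ and a revision speed $\beta>0$. The flow of users from option $i$ to option $j\ne i$ is
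$$\beta\,x_i(t)\,x_j(t-\tau)\,\big[\pi_j(t-\tau)-\pi_i(t)\big]_+ . \tag{10}$$
For $\tau=0$ and $\beta=1$, these flows give (1). We fix a continuous interior state history and a bounded price history on $[-\tau,0]$. The solution is then obtained by the method of steps.

**Theorem 7.** *Consider any basic market with $|\ell_j|\le B$ for all $j$, under the dynamics (10). Restrict prices to $[-\bar p,\bar p]$, where $\bar p>2B$. Let $a=\beta(\bar p-2B)$, and let $\lambda>0$ solve $\lambda e^{\lambda\tau}=\beta(\bar p+2B)$. Then $R\le2B$, while*
$$V\ge\bar p\,\frac{a-\lambda}{a+\lambda}.$$
*In particular, $V\to\bar p$ as $\beta\tau\to\infty$. If $B=0$, then $V>0=R$ for every $\tau>0$.*

*Proof.* An NE with $s>0$ requires $p\le2B$, so $R\le2B$.

Put $y=1-s$. At any admissible price, (10) gives
$$\dot y(t)\le\beta(\bar p+2B)\,y(t-\tau). \tag{11}$$
While $p=-\bar p$, the leader's payoff exceeds $B$, so nobody leaves and $y$ is nonincreasing. Once this price has been held for time $\tau$,
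$$\dot y(t)\le-a\,s(t-\tau)\,y(t). \tag{12}$$

Fix $\eta\in(0,1)$ and $T_1>0$, and put $Y=\eta e^{-\lambda(T_1+\tau)}$. By (12), holding $p=-\bar p$ long enough gives $y\le Y$ on a window of length $\tau$. Restart the clock at the end of this window.

Charge $\bar p$ for time $T_1$. The function $Ye^{\lambda(t+\tau)}$ satisfies (11) with equality and dominates $y$ on $[-\tau,0]$. Integrating step by step shows that it continues to dominate $y$. Hence $y\le\eta$ on $[0,T_1]$.

Next, charge $-\bar p$ for time
$$T_2=2\tau+\frac{\lambda(T_1+\tau)}{a(1-\eta)} .$$
By (12), $y\le\eta e^{-a(1-\eta)(T_2-2\tau)}=Y$ on the last window of length $\tau$. The cycle can therefore be repeated forever. Its average profit is at least
$$\bar p\,\frac{(1-\eta)T_1-T_2}{T_1+T_2}.$$
Letting $T_1\to\infty$ and $\eta\to0$ gives the bound on $V$.

Finally, $\lambda\tau\le\ln(1+\beta\tau(\bar p+2B))$, so $\lambda/a\to0$ as $\beta\tau\to\infty$. Also $V\le\bar p$. If $B=0$, then $\lambda=ae^{-\lambda\tau}<a$. ∎

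**Remark 4.** Fast users are the usual justification for replacing the dynamics by an equilibrium. With a fixed positive delay, Theorem 7 shows that in this limit the leader earns as much as it would from captive users. The construction drives the other shares very close to zero, so it relies on the continuum model.

## VI. Numerical Examples

The following values come directly from the formulas above.

*Capacity limits.* Let $M=3$, and measure costs relative to the leader's service. The two rivals have costs $1$ and $10$ and capacities $0.9$ and $0.09$. The outside option has cost $100$. The constant prices $1$, $10$ and $100$ attract the shares $1$, $0.1$ and $0.01$, so $R_\infty=1$. As the capacities become sharp, Algorithm 1 approaches the profit $S_\infty=0.9+0.9+1=2.8$. The worst-case factor for three CSPs is $3$.

*Network effects.* Let the rival's cost be $\ell(x)=1/2-x$, and take $\xi_-=0.1$ and $\xi_+=0.9$. If the rival initially holds more than 90% of the users outside the leader's service, Theorem 6 gives $V\ge0.16$, although $R=0$.

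*Social delays.* Let $B=0$, $\bar p=1$ and $\beta\tau=2e^2\approx14.8$. Then $\lambda\tau=2$, and Theorem 7 gives $V\ge\tanh1\approx0.76$, although $R=0$.

## VII. Conclusion

We have measured the error made when a hierarchical game replaces evolving users by their equilibrium. With nondecreasing costs on an acyclic single-sink network, a provider can multiply its Stackelberg profit by at most the cycle rank. This is the exact worst case for a direct link in a two-terminal network, and the bound for general congestion markets has the optimal order. For regular parallel services the replacement loses nothing. With net network effects or social delays, it can predict zero profit for a provider that earns a positive profit forever.

Our results concern one provider that re-prices while the others hold their prices. We have not determined the equilibria when several providers cycle at once, or the exact worst case when the leader's arc lies inside a given network.

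## Appendix

### A. Proof of Theorem 5

The market has a stand-alone leader and $n$ blocks, each with two options. Block $j$ has size $\omega_j$, proportional to $\epsilon^j$, with $\sum_j\omega_j=1$. Choose $\epsilon$ so that $2^K\epsilon/(1-\epsilon)\le1/K$.

Consider a block of size $\omega$, whose options have masses $x'$ and $x''$. Its resources have costs of the form (7) and are as follows.

- Each option has a private resource of capacity $1$. The base costs are $1/\omega$ for the first option and $0$ for the second.
- One resource has load $x'+x''$, capacity $\omega$ and base cost $0$.
- For $i=1,\dots,K$, one resource has load $(1-2^{-i})x'+x''$, capacity $\omega(1-2^{-i}i/K)$ and base cost $0$.

There are $2n+1$ options, each with a private resource, so $d=2n$.

*Profits.* Suppose that a block serves the mass $\omega-\sigma$, where $0\le\sigma\le\omega$. Its capacity constraints reduce to $x'\ge\omega i/K-2^i\sigma$ for all $i$. These lower bounds never exceed $\omega-\sigma$. The least cost of the block is therefore
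$$f(\sigma)=\max\Big\{0,\ \max_{1\le i\le K}\Big(\frac iK-\frac{2^i\sigma}{\omega}\Big)\Big\}.$$
Since $f(0)=1$, we have $S_\infty=n$.

At a price $p>0$, the problem in (3) for $\phi_\infty$ separates over the blocks. Each $\sigma_j$ minimizes $f_j(\sigma)+p\sigma$, and $s=\sum_j\sigma_j$. If $\sigma_j>0$, then $p\le2^i/\omega_j$ for some piece $i$ that is active at $\sigma_j$. Comparing this piece with piece $i-1$, or with $0$ when $i=1$, gives $2^i\sigma_j/\omega_j\le2/K$. Hence
$$p\sigma_j\le2/K,\qquad p\le2^K/\omega_j .$$
Take the first $j$ with $\sigma_j>0$. The later blocks add at most $p\sum_{k>j}\omega_k\le2^K\epsilon/(1-\epsilon)\le1/K$ to $ps$. Thus $R_\infty\le3/K$.

For large $\Lambda$, Theorem 3 gives $V>0$ and $V\ge nKR/4=dKR/8$. Theorem 1 then gives $R>0$.

*Imbalance.* A vector in $\ker A$ is determined by changes of the option masses that sum to zero. Treat the leader as one more block, with a single coordinate, and consider a circuit.

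Suppose that one of its nonzero blocks has total change zero. That block alone lies in $\ker A$, so it is the whole circuit. It is proportional to the change $(1,-1)$, whose nonzero entries have absolute values in $[2^{-K},1]$.

Otherwise, any two nonzero blocks can be rescaled so that their totals cancel. By minimality there are exactly two, and we scale their totals to $\pm1$. A two-option block with total $1$ and first change $\alpha$ has the entries
$$1,\qquad \alpha,\qquad 1-2^{-i}\alpha\quad(i=0,\dots,K).$$
One of these entries must vanish, since otherwise replacing $\alpha$ by $0$ would shrink the support. Hence $\alpha\in\{0,2^0,\dots,2^K\}$, and all nonzero entries have absolute values in $[1/2,2^K]$. The same holds for a block with total $-1$ and for the leader's block.

In both cases the ratio of two nonzero entries is at most $2^{K+1}$. ∎
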